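# How Early Can Rejection Sampling Stop? Bias versus Reads for Weighted Jaccard Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling (RS) hashes a vector of effective sparsity $s$ with $K/s$ expected reads. It estimates the weighted Jaccard similarity with no bias and with mean squared error (MSE) $O(1/K)$. Li and Li (2021) accelerate RS by stopping early, which introduces a bias. We determine how many reads a given bias can save.

Consider any scheme that reads coordinates adaptively and estimates the similarity by hash collisions, or more generally by an inner product of random features. Suppose its MSE is at most $1/K$ and its bias is at most $\beta\le K^{-1/2}$. For large $K$ and in high dimension, we prove that it needs $\Omega(\min\{K,1/\beta\}/s)$ expected reads on *every* input with $s\le 1/2$. Conversely, *clipped rejection sampling (CRS)* meets both accuracy requirements with $O((K\tau+\min\{K,1/\beta\})/s)$ expected reads. Here $\tau\le1$ is the relative height below which all but a $\Theta(\beta)$ fraction of the input's mass lies.

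For i.i.d. entries from any fixed distribution, as the dimension grows, CRS is optimal up to an additive $K$ and constant factors in the cost and in $\beta$. In this regime the largest possible saving over RS is $\Theta(\sqrt K)$, while bias $O(1/K)$ saves only a constant factor. The lower bound fails if collisions may receive negative weights.

## Introduction

For non-zero vectors $v,w\in\mathbb R_+^D$, the weighted Jaccard similarity is

$$J(v,w)=\frac{\sum_i\min\{v_i,w_i\}}{\sum_i\max\{v_i,w_i\}}.\tag{1}$$

Hashing turns (1) into a collision rate, and hence into an inner product that a linear learning algorithm can use.

One family of hashing methods descends from consistent weighted sampling (Manasse, McSherry, and Talwar 2010; Ioffe 2010). Its faster successors (Haeupler, Manasse, and Talwar 2014; Ertl 2018; Christiani 2020) still read every non-zero entry.

The other family is based on rejection sampling (Kleinberg and Tardos 1999; Charikar 2002; Shrivastava 2016), and can hash a dense vector after reading a small part of it. This paper asks how small that part can be.

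### Rejection Sampling (RS) for Weighted Jaccard

**Setting.** Inputs lie in a known box $\prod_i[0,m_i]$ with all $m_i>0$. Write $|v|=\sum_iv_i$ and $M=\sum_im_i$. The *effective sparsity* of $v$ is $s_v=|v|/M$.

**Algorithm.** A *jump* is a pair $(i,y)$. The coordinate $i$ is drawn with probability $m_i/M$, and the *height* $y$ is independent and uniform on $(0,1]$. The jump is *green* for $v$ if $ym_i\le v_i$. RS uses $K$ independent sequences of jumps, shared by all inputs. The hash $h_k(v)$ is the position of the first green jump in sequence $k$. Then

$$P[h_k(v)=h_k(w)]=J(v,w).\tag{2}$$

In particular, $1-J$ satisfies the triangle inequality.

**Time Complexity.** Testing a jump reads one coordinate and succeeds with probability $s_v$. RS therefore makes $K/s_v$ tests in expectation. This is large for sparse data, and also for dense data with loose bounds $m_i$, a known weakness of the method (Ertl 2018; Wu et al. 2018).

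### From Early Stopping to a General Trade-off

The efficient rejection sampling (ERS) of Li and Li (2021) cuts each sequence after $L$ jumps and fills the empty hashes by densification. They compute the resulting bias and MSE. To find the limits of all such accelerations, we use the following model.

**Definition 1.** *A feature scheme draws a seed $\omega$, shared by all inputs. Given $\omega$, it reads coordinates of $v$ adaptively and outputs a vector $\phi(v)\in\ell_2$. Its estimator is $\hat J(v,w)=\langle\phi(v),\phi(w)\rangle$. Its cost $Q(v)$ is the expected number of distinct coordinates read. It is $(K,\beta)$-accurate on a set of non-zero vectors if all $v,w$ in that set, including $v=w$, satisfy*

$$\mathbb E(\hat J-J)^2\le 1/K,\qquad |\mathbb E\hat J-J|\le\beta .$$

*"Accurate near $s$" refers to the set $\{v:s/2\le s_v\le2s\}$. If no set is named, we mean all non-zero vectors in the box.*

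A read returns the exact value of a coordinate. The scheme has no other information about the input, such as its norm or support.

One-hot encoding makes every collision-rate estimator a feature scheme, whatever the number of hashes and their dependence. The model thus contains RS, ERS with any densification rule, and the hash-based random features of Tripp et al. (2023).

The MSE bound already limits the bias to $K^{-1/2}$. We therefore assume $0<\beta\le K^{-1/2}$ and put

$$\kappa=\min\{K,1/\beta\}\in[\sqrt K,K].$$

Besides $s_v$, one more statistic of the input matters.

**Definition 2.** *The tail mass and the effective height of $v\neq0$ are*

$$\rho_v(t)=\frac{\sum_i(v_i-tm_i)_+}{|v|},\qquad \tau_\varepsilon(v)=\min\{t\ge0:\rho_v(t)\le\varepsilon\}.$$

*For a random variable $X\in[0,1]$ with mean $s>0$, let $\tau_\varepsilon(X)=\min\{t\ge0:\mathbb E(X-t)_+\le\varepsilon s\}$.*

Equivalently, $\rho_v(t)$ is the probability that a green jump has height above $t$. Note that $(1-\varepsilon)s\le\tau_\varepsilon\le1$.

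### Our Contributions

- We propose CRS, which is $(K,\beta)$-accurate and costs $O((K\tau_{\beta/100}(v)+\kappa)/s_v)$ on every non-zero input (Theorem 1). On dense data with loose bounds, this improves on $K/s_v$ by a factor of up to $\Theta(\sqrt K)$.
- For large $K$, we show that every $(K,\beta)$-accurate scheme costs $\Omega(\kappa/s_v)$ on every input with $s_v\le1/2$ and $\max_im_i\le|v|/\kappa$ (Theorem 2). This holds even if the scheme was designed for that input.
- We show that the height term is also necessary for high-dimensional i.i.d. data, up to an additive $K$ and constant factors in the cost and in $\beta$ (Theorem 3 and Corollary 1).
- We give an unbiased *signed* combination of collisions that beats the bound of Theorem 2 by a factor of order $\sqrt K$ on some inputs (Theorem 4). The price of low bias therefore comes from the inner-product form of the estimator.

**Related Work.** Clipping is a known way to draw one approximate sample by rejection. Block and Polyanskiy (2023) analyze it and prove lower bounds using the $\mathcal E_\gamma$ divergence, of which $\rho_v$ is an instance. Shin, Pang, and Jun (2026) give a parameter-free approximate sampler. These works select a sample from i.i.d. proposals, whereas our schemes may read any coordinate and output any vector.

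Dagum et al. (2000) use a pilot sample to adapt to low variance when estimating a mean. Broder and Mitzenmacher (2001) show that exact sampling schemes for resemblance yield min-wise independent families. Pagh, Stöckel, and Woodruff (2014) bound the size of sketches. To our knowledge, no earlier work gives the dependence of the number of reads on the bias.

## Clipped Rejection Sampling (CRS): Pilot + Clipping

ERS discards the jumps that come late. CRS discards the jumps that land high, which can be recognized without reading the input. A pilot sample chooses a clipping height for each vector from the thresholds

$$t_j=\min\{1,2^jn/K\},\qquad j=0,1,\dots,$$

where the integer $n\ge1$ controls the bias.

**Algorithm 1** Clipped Rejection Sampling (CRS)

```
Input: vector v; integers K and n; the K jump sequences of RS;
       an independent pilot sequence of jumps
j = 0
While t_j < 1
    Test fresh pilot jumps until 2^j n of them are green
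    If fewer than 2^j of these green jumps have height > t_j
        break
    End If
    j = j + 1
End While
θ = t_j
For k = 1 to K
    Test, in order, the jumps of sequence k with height ≤ θ
        until one is green
    h[k] = position of that jump in the full sequence k
End For
Output: K hash samples h[ ]
```

The estimator $\hat J_{CRS}$ is the fraction of colliding hashes. When $n\ge K$, CRS coincides with RS. On the zero vector, we let it halt once it has seen every coordinate.

**Theorem 1.** *For all non-zero $v,w$, we have $|\mathbb E\hat J_{CRS}-J|\le16/n$ and*

$$MSE(\hat J_{CRS})\le\frac{\min\{1/4,\;J(1-J)+16/n\}}{K}+\frac{256}{n^2}.$$

*The expected number of tests on $v$ is at most*

$$\min\{3K,\;8n+16K\tau_{1/(4n)}(v)\}/s_v .$$

*In particular, for $n=\lceil20/\beta\rceil$, CRS is $(K,\beta)$-accurate and $Q(v)=O((K\tau_{\beta/100}(v)+\kappa)/s_v)$.*

*Proof.* Write $\rho_j=\rho_v(t_j)$. Given that round $j$ is run, its number of green jumps above $t_j$ is $\mathrm{Bin}(2^jn,\rho_j)$.

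*Accuracy.* If $\rho_j>2/n$, the Chernoff bound shows that round $j$ breaks with probability at most $\exp(-2^jn\rho_j/8)$. Since $\rho_v(1)=0$ and $x^2e^{-ax}\le4/(ea)^2$ for $x\ge0$,

$$\mathbb E\,\rho_v(\theta)^2\le\frac4{n^2}+\sum_{j\ge0}\frac{35}{4^jn^2}\le\frac{64}{n^2}.\tag{3}$$

Condition on the pilot sequence, which fixes the thresholds $\theta_v$ and $\theta_w$. CRS outputs the RS hashes of $v'=\min\{v,\theta_vm\}$ and $w'=\min\{w,\theta_wm\}$. By (2), $K\hat J_{CRS}\sim\mathrm{Bin}(K,J')$, where $J'=J(v',w')$.

We have $1-J(v,v')=\rho_v(\theta_v)$, and likewise for $w$. The triangle inequality gives $|J'-J|\le\rho_v(\theta_v)+\rho_w(\theta_w)$, so $\mathbb E(J'-J)^2\le256/n^2$. Both accuracy bounds now follow from

$$\mathbb E\hat J_{CRS}=\mathbb EJ',\qquad MSE=\mathbb E[J'(1-J')]/K+\mathbb E(J'-J)^2 .$$

*Cost.* Let $\tau=\tau_{1/(4n)}(v)$, and let $t^*$ be the smallest threshold with $t^*\ge\tau$. Then $t^*\le\max\{n/K,2\tau\}$. By Markov's inequality, a round with $t_j\ge t^*$ fails to break with probability at most $n\rho_j\le1/4$. Hence

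$$\mathbb E\max\{\theta,t^*\}\le t^*\sum_{i\ge0}2^i4^{-i}=2t^*.$$

Round $j$, if run, takes $Kt_j/s_v$ expected tests. The thresholds of the rounds that are run sum to at most $2\theta$. So the pilot takes at most $2K\,\mathbb E\theta/s_v\le\min\{2K,4Kt^*\}/s_v$ expected tests.

Given $\theta$, the main loop takes $K\theta/(s_v(1-\rho_v(\theta)))$ expected tests. This is non-decreasing in $\theta$, because $1-\rho_v$ is concave and vanishes at $0$. It is therefore at most $K/s_v$, and also at most $\frac43K\max\{\theta,t^*\}/s_v$. The total is at most $\min\{3K,8Kt^*\}/s_v$. ∎

**Remark 1.** If $n/\sqrt K\to\infty$, the MSE is at most $(J(1-J)+o(1))/K$. So CRS also keeps the leading constant of RS.

**Remark 2.** The discarded jumps need not be generated. Following Christiani (2020), give the jumps Poisson arrival times and generate each height band $(t_{j-1},t_j]$, with $t_{-1}=0$, from its own seed. Use the arrival time as the hash value. Merge the $O(\log K)$ bands below $\theta$ by storing prefix minima of their next arrival times. The band rates grow geometrically, so an update takes expected constant time. With constant-time random draws, the expected running time is $O(\text{tests}+K\log K)$.

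## Theoretical Analysis: Lower Bounds

Below, $c,C,K_0$ denote positive absolute constants, which we do not optimize.

The proofs add many small *bumps* to a base vector and divide them into blocks. Small bias forces the feature map to be nearly additive over the blocks. Its response to all the blocks together is therefore carried by the bumps that it reads when the blocks are presented one at a time. Small MSE forces this response to be spread over $\Omega(K)$ bumps.

### A Lemma on Small Perturbations

For $A\subseteq[N]$, let $\chi_i(A)=1$ if $i\in A$ and $\chi_i(A)=-1$ otherwise. A function $F$ from subsets of $[N]$ to $\ell_2$ has Fourier coefficients $\hat F(S)=\mathbb E_A[F(A)\prod_{i\in S}\chi_i(A)]$, where $A$ is uniform. We write $\hat F(i)$ for $\hat F(\{i\})$. Fourier expansions of hash functions also underlie the lower bound of O'Donnell, Wu, and Zhou (2014) for locality-sensitive hashing.

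The first lemma is a vector-valued, degree-one form of the revealment inequality of Schramm and Steif (2010).

**Lemma 1.** *Suppose $F$ is computed by a decision tree that queries $\chi_i$ with probability $\delta_i$ under uniform $A$. Then for every $\delta>0$ and every fixed vector $f$,*

$$\sum_{i:\,\delta_i\le\delta}\|\hat F(i)\|^2\le\delta\,\mathbb E\|F-f\|^2 .$$

*Proof.* Let $\xi_i=\chi_i\mathbf 1\{i\text{ is queried}\}$. Whether $i$ is queried does not depend on $\chi_i$. When $i$ is not queried, the output does not depend on $\chi_i$ either. Hence $\hat F(i)=\mathbb E[(F-f)\xi_i]$.

We have $\mathbb E\xi_i^2=\delta_i$. For $i\ne l$ we have $\mathbb E\xi_i\xi_l=0$, since the bit queried second is uniform given the past. Bessel's inequality gives $\sum_{i:\delta_i>0}\|\hat F(i)\|^2/\delta_i\le\mathbb E\|F-f\|^2$, and $\hat F(i)=0$ when $\delta_i=0$. ∎

Now fix a base vector $b\neq0$ and non-negative bumps $z_1,\dots,z_N$ with pairwise disjoint supports. Assume that all the vectors

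$$x(A)=b+\sum_{i\in A}z_i,\qquad A\subseteq[N],$$

lie in the box. Put $q_i=|z_i|/|b|$, $q(A)=\sum_{i\in A}q_i$ and $\lambda=q([N])$. A scheme *reads bump $i$* if it reads a coordinate in the support of $z_i$.

**Lemma 2.** *Partition $[N]$ into blocks $B_1,\dots,B_r$, possibly empty. Suppose a feature scheme is $(K,\beta)$-accurate on $\{x(A):A\subseteq[N]\}$, where $K$ need not be an integer, and suppose*

$$\max_iq_i\le1/K,\qquad1000\beta r\le\lambda\le1/100 .$$

*Then, over the seed and a uniform $A\subseteq[N]$,*

$$\sum_{j=1}^r\sum_{i\in B_j}P\big[\text{bump }i\text{ is read on input }x(A\cap B_j)\big]\ge\frac{\lambda^2K}{400}.$$

*Proof.* Abbreviate $\phi(x(A))$ to $\phi(A)$. The Jaccard distance between two of these inputs is

$$\Delta(A,A')=1-J(x(A),x(A'))=\frac{q(A\triangle A')}{1+q(A\cup A')}.$$

It lies between $(1-\lambda)q(A\triangle A')$ and $q(A\triangle A')$. The bias bound gives

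$$\Big|\tfrac12\mathbb E_\omega\|\phi(A)-\phi(A')\|^2-\Delta(A,A')\Big|\le2\beta.\tag{4}$$

*Step 1: the degree-one weight is large.* Let

$$W_1=\mathbb E_\omega\sum_i\|\hat\phi(i)\|^2,\qquad W_2=\mathbb E_\omega\sum_{|S|\ge2}\|\hat\phi(S)\|^2 .$$

Obtain $A'$ from a uniform $A$ by flipping each membership independently with probability $\eta$. Then $\mathbb E\,q(A\triangle A')=\eta\lambda$, and for each seed

$$\tfrac12\mathbb E\|\phi(A)-\phi(A')\|^2=\sum_{S\ne\emptyset}\big(1-(1-2\eta)^{|S|}\big)\|\hat\phi(S)\|^2 .$$

Taking $\eta=1/2$ and $\eta=1/4$ and using (4), we get

$$W_1+W_2\ge\frac{(1-\lambda)\lambda}2-2\beta,\qquad\frac{W_1}2+\frac{3W_2}4\le\frac\lambda4+2\beta .$$

Three times the first inequality minus four times the second yields

$$W_1\ge\lambda/2-\tfrac32\lambda^2-14\beta.\tag{5}$$

*Step 2: blocks barely interact.* Define $\phi_j(A)=\phi(A\cap B_j)$ and

$$\psi_j(A)=\phi(A)-\phi(A\cap B_j)-\phi(A\setminus B_j)+\phi(\emptyset).$$

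For $i\in B_j$, we have $\hat\psi_j(i)=\hat\phi(i)-\hat\phi_j(i)$.

Fix $A$. Put $A_1=A\cap B_j$, $A_2=A\setminus B_j$, $a_1=q(A_1)$ and $a_2=q(A_2)$. Expanding $\|\psi_j(A)\|^2$ into 16 inner products shows that $\mathbb E_\omega\|\psi_j(A)\|^2$ is at most

$$16\beta+2\big[\Delta(A,A_1)+\Delta(A,A_2)-\Delta(A_1,A_2)\big]+2\big[\Delta(A_1,\emptyset)+\Delta(A_2,\emptyset)-\Delta(A,\emptyset)\big].$$

The first bracket is zero. The second equals

$$\frac{a_1}{1+a_1}+\frac{a_2}{1+a_2}-\frac{a_1+a_2}{1+a_1+a_2}\le2a_1a_2 .$$

For uniform $A$, the variables $a_1$ and $a_2$ are independent, with $\mathbb Ea_1=q(B_j)/2$ and $\mathbb Ea_2\le\lambda/2$. Thus $\mathbb E\|\psi_j\|^2\le\lambda q(B_j)+16\beta$. Parseval's identity, summed over the blocks, gives

$$\mathbb E_\omega\sum_j\sum_{i\in B_j}\|\hat\phi(i)-\hat\phi_j(i)\|^2\le\lambda^2+16\beta r.\tag{6}$$

*Step 3: frequently read bumps carry much of the weight.* Fix the seed. For $i\in B_j$, let $\delta_i$ be the probability over $A$ that bump $i$ is read on input $x(A\cap B_j)$. Let $U=\{i:\delta_i>1/16\}$, a set that depends on the seed.

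The scheme computes $\phi_j$ by a decision tree that queries $\chi_i$, for $i\in B_j$, exactly when bump $i$ is first read. Lemma 1 with $f=\phi(\emptyset)$, followed by (4), gives

$$\mathbb E_\omega\sum_{i\in B_j\setminus U}\|\hat\phi_j(i)\|^2\le\frac{q(B_j)+4\beta}{16}.$$

Together with (6) and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, this implies

$$\mathbb E_\omega\sum_{i\notin U}\|\hat\phi(i)\|^2\le\lambda/8+2\lambda^2+33\beta r.$$

Subtracting this from (5) and using the assumptions on $\lambda$,

$$\mathbb E_\omega\sum_{i\in U}\|\hat\phi(i)\|^2\ge\tfrac38\lambda-\tfrac72\lambda^2-47\beta r\ge\lambda/4.\tag{7}$$

*Step 4: the set $U$ is large.* Let $A,A'$ be independent and uniform. The functions $\chi_i(A)\chi_i(A')$ are orthonormal. The coefficient of $\hat J=\langle\phi(A),\phi(A')\rangle$ on the $i$-th of them is $\|\hat\phi(i)\|^2$.

Let $c_i$ be the corresponding coefficient of $J$. By the triangle inequality, adding bump $i$ to one argument changes $J$ by at most $q_i$. So $|c_i|\le q_i/2\le1/(2K)$. Bessel's inequality and the MSE bound give

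$$\mathbb E_\omega\sum_i\big(\|\hat\phi(i)\|^2-c_i\big)^2\le1/K.$$

Put $u=\mathbb E|U|/K$. By (7) and Cauchy–Schwarz, $\lambda/4\le\sqrt u+u/2$. This forces $u\ge\lambda^2/25$, because $\lambda/5+\lambda^2/50<\lambda/4$. Finally,

$$\mathbb E_\omega\sum_i\delta_i\ge\mathbb E|U|/16\ge\lambda^2K/400.\qquad∎$$

### The Cost of Small Bias on Every Input

**Theorem 2.** *Let $K\ge K_0$, and let $v\neq0$ satisfy*

$$R(v):=\sum_i\min\Big\{1,\frac{\kappa(m_i-v_i)}{|v|}\Big\}\ge\kappa .$$

*Every feature scheme that is $(K,\beta)$-accurate near $s_v$ has $Q(v)\ge cR(v)$. In particular, if $s_v\le1/2$ and $\max_im_i\le|v|/\kappa$, then*

$$Q(v)\ge\frac c2\cdot\frac{\min\{K,1/\beta\}}{s_v}.$$

*Proof.* Since $\kappa\ge\sqrt K$, we may assume $\kappa\ge10^5$. Set $q=1000/\kappa$ and $N=\lfloor\kappa/10^5\rfloor$, so that $\lambda=Nq\in[1/200,1/100]$.

Group the coordinates greedily so that each group contributes between $1000$ and $1001$ to $R(v)$. The number $G$ of disjoint groups obtained satisfies

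$$G\ge\lfloor R(v)/1001\rfloor\ge\max\{N,R(v)/2002\}.$$

Each group has $\sum(m_i-v_i)\ge q|v|$. It therefore supports a bump of mass $q|v|$ above the base $b=v$.

Choose the $N$ bumps that are least likely to be read on input $v$, and make each one its own block. The scheme is $(1/q,\beta)$-accurate on the resulting vectors, since $1/q\le K$. Also $1000\beta N\le\lambda$, since $\beta\le1/\kappa$. So Lemma 2 applies with $1/q$ in place of $K$.

The runs on $v$ and on $v+z_i$ agree until bump $i$ is read. Each probability in Lemma 2 is therefore the probability of reading that bump on $v$ itself. These $N$ probabilities sum to at least $\lambda^2/(400q)=\lambda N/400$.

By the choice of bumps, the average over all $G$ bumps is also at least $\lambda/400$. Their supports are disjoint, so $Q(v)\ge G\lambda/400\ge cR(v)$.

In the special case, $R(v)=\kappa(1-s_v)/s_v\ge\kappa/(2s_v)\ge\kappa$. ∎

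### The Cost of Height

A scheme built for one vector can know where its tall entries are. A lower bound involving $\tau$ must therefore hide their positions, which we do by drawing the entries independently.

**Theorem 3.** *Let $K\ge K_0$, and let $X\in[0,1]$ have mean $s>0$. Let $v_i=m_iX_i$, where the $X_i$ are independent copies of $X$. Suppose $\max_im_i\le sM/(2K)$ and $\tau:=\tau_{1000\beta}(X)\ge4s$. Every feature scheme that is $(K,\beta)$-accurate near $s$ has*

$$\mathbb E_vQ(v)\ge cK\tau/s.$$

*Proof.* Put $\varepsilon=1000\beta$. For large $K_0$ we have $\varepsilon\le1/250$. Let $r=\lfloor1/(250\varepsilon)\rfloor$, so that $r\varepsilon\in[1/500,1/250]$. By continuity, $\mathbb E(X-\tau)_+=\varepsilon s$.

*Splitting the distribution.* Let $Y$ have the law of $X$ given $X>\tau$. Let $Z$ have the law of $X$ given $X\le2s$. Put $g=\mathbb EY-\mathbb EZ\ge\tau/2$ and

$$p=\varepsilon s/g\le2\varepsilon s/\tau\le\varepsilon/2.\tag{8}$$

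Since $g\ge\mathbb EY-\tau$, we have $p\le P[X>\tau]$. By (8) and Markov's inequality, $2rp\le1/2\le P[X\le2s]$. The events $X>\tau$ and $X\le2s$ are disjoint. Hence there is a probability distribution $\nu$ on $[0,1]$ with

$$\mathrm{law}(X)=p\,\mathrm{law}(Y)+(2r-1)p\,\mathrm{law}(Z)+(1-2rp)\,\nu.\tag{9}$$

*Random bumps.* Treat the coordinates independently. Give coordinate $i$ each type $j\in[r]$ with probability $2p$, and type $0$ otherwise.

- For type $0$, draw $b_i/m_i$ from $\nu$.
- For type $j\ge1$, draw copies $Y_i,Z_i$ of $Y,Z$. Set $b_i=m_iZ_i$, and put a bump of size $m_i(Y_i-Z_i)$ at coordinate $i$ into block $B_j$.

Let $A$ contain each bump with probability $1/2$. By (9), for every fixed $j$, the input $x(A\cap B_j)$ has exactly the law of $v$.

*Checking the assumptions of Lemma 2.* We have

$$\mathbb E|b|=(1-\varepsilon)sM,\qquad\mathbb E\sum_i|z_i|=2r\varepsilon sM.$$

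Both quantities are sums of independent terms in $[0,sM/(2K)]$, so their variances are at most $(sM)^2/K$. For large $K_0$, Chebyshev's inequality puts both within $5\%$ of their means with probability at least $1/2$.

On this event, $|b|\ge sM/2$, so every $q_i\le1/K$. Moreover $1000\beta r=r\varepsilon\le\lambda\le1/100$, and every $x(A)$ has effective sparsity in $[s/2,2s]$. Thus Lemma 2 applies.

*Counting reads.* Let $T_j$ be the number of type-$j$ coordinates read on input $x(A\cap B_j)$. Averaging Lemma 2 over the construction gives

$$\sum_j\mathbb ET_j\ge(r\varepsilon)^2K/800.$$

Whether coordinate $i$ is read is determined by the seed and the other coordinates. It is therefore independent of the type of $i$, and $\mathbb ET_j=2p\,\mathbb E_vQ(v)$. By (8),

$$\mathbb E_vQ(v)\ge\frac{(r\varepsilon)^2K}{1600\,rp}\ge\frac{r\varepsilon}{3200}\cdot\frac{K\tau}s\ge\frac{cK\tau}{s}.\qquad∎$$

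### The Optimal Trade-off

**Corollary 1.** *Let all $m_i=1$. Fix $K\ge K_0$, $\beta$, and a random variable $X\in[0,1]$ with mean $s>0$. Let $v$ have i.i.d. entries distributed as $X$. Let $Q^*$ be the infimum of $\mathbb E_vQ(v)$ over all $(K,\beta)$-accurate feature schemes. For all sufficiently large $D$,*

$$c\,\frac{K\tau_{1000\beta}(X)+\min\{K,1/\beta\}}s\le K+Q^*\le C\,\frac{K\tau_{\beta/400}(X)+\min\{K,1/\beta\}}s .$$

*CRS attains the upper bound without knowing the law of $X$.*

*Proof.* Put $t=\tau_{\beta/400}(X)$. By Hoeffding's inequality, except with probability exponentially small in $D$,

$$s/2\le s_v\le2s\qquad\text{and}\qquad\sum_i(v_i-t)_+\le\beta sD/200.$$

Call such a $v$ typical. A typical $v$ has $\tau_{\beta/100}(v)\le t$. The other inputs contribute $o(1)$ to the expected cost, because $Q\le D$. The upper bound follows from Theorem 1 and $K\le2Kt/s$.

For the lower bound, it suffices to treat the two terms separately. If $\tau_{1000\beta}(X)<4s$, the first term is at most $4K$; otherwise Theorem 3 applies. If $s>1/4$, the second term is at most $4K$; otherwise Theorem 2 applies to every typical $v$. ∎

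### Signed Estimators Escape the Lower Bound

The usual indistinguishability argument says that a scheme must notice a change of relative mass about $K^{-1/2}$. It gives only $\Omega(\sqrt K/s_v)$ reads. The next result shows that no argument valid for all estimators can prove Theorem 2. It uses the randomized debiasing method of Rhee and Glynn (2015). Recall that $\tau_0(v)=\max_iv_i/m_i$.

**Theorem 4.** *There is a sketch with an estimator that is a signed, seed-dependent linear combination of collision indicators, and that is unbiased with MSE $O(1/K)$ on all pairs of non-zero vectors. Computing the sketch of $v$ takes $O((K\tau_0(v)+\sqrt K)/s_v)$ expected reads.*

*Proof.* Let $n_\ell=2^\ell\lceil\sqrt K\rceil$, and let $\ell^*$ be the first index with $n_\ell\ge K$. Let $\hat J_\ell$ be the CRS estimator with parameter $n_\ell$. All levels use the same $K$ main sequences, and $\hat J_{\ell^*}$ is the RS estimator.

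Add to the seed an independent $\Lambda\in\{0,\dots,\ell^*\}$ with $P[\Lambda\ge\ell]=3^{-\ell}$. The sketch stores the hashes of levels $0,\dots,\Lambda$, and the estimator is

$$\tilde J=\hat J_0+\sum_{\ell=1}^{\Lambda}3^\ell(\hat J_\ell-\hat J_{\ell-1}).$$

Its expectation telescopes to $\mathbb E\hat J_{\ell^*}=J$.

Given $\theta$, the number of CRS hashes of $v$ that differ from its RS hashes is $\mathrm{Bin}(K,\rho_v(\theta))$. By (3), for $\ell<\ell^*$ the fraction that differ has second moment at most $64/n_\ell^2+8/(n_\ell K)\le72/n_\ell^2$. Hence $\|\hat J_\ell-\hat J_{\ell^*}\|_{L^2}\le17/n_\ell$, and

$$\|\tilde J-\hat J_0\|_{L^2}\le\sum_{\ell\ge1}3^{\ell/2}\cdot\frac{51}{n_\ell}=O(K^{-1/2}).$$

By Theorem 1, $\hat J_0$ has MSE $O(1/K)$, and the expected cost is at most $\sum_\ell3^{-\ell}(8n_\ell+16K\tau_0(v))/s_v$. Both claims follow. ∎

For example, take $v=sm$ with $s\le K^{-1/2}$, in high dimension. This unbiased estimator needs $O(\sqrt K/s)$ reads. Every unbiased feature scheme with MSE $O(1/K)$ needs $\Omega(K/s)$.

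## Comparison on Model Distributions

Table 1 evaluates Corollary 1 for four distributions. RS makes about $K/s$ tests in every row.

| Entries $X$ | $\tau_\varepsilon(X)$ | $K+Q^*$ |
|---|---|---|
| Bernoulli | $1$ | $K/s$ |
| Uniform on $[0,2s]$ | $s$ | $K+\kappa/s$ |
| Exponential, capped at $1$ | $\min\{1,s\log(1/\varepsilon)\}$ | $K\min\{1/s,\log(1/\beta)\}+\kappa/s$ |
| Pareto of index $2$, capped at $1$ | $\min\{1,s/\varepsilon\}$ | $K\min\{1/s,1/\beta\}+\kappa/s$ |

Table 1: Effective height and optimal cost, up to constant factors, for mean $s\le1/4$, small $\varepsilon$, and large $K$ and $D$.

The table has three consequences.

- **Binary data.** At equal worst-case MSE, no sequence length $L$ and no densification rule saves more than a constant factor in reads over RS. For $s\le1/8$, Theorem 3 shows this even if ERS is tuned to $s$ and only has to be accurate near $s$.
- **Dense data with loose bounds.** For uniform entries with $s\le K^{-1/2}$ and $1/K\le\beta\le K^{-1/2}$, the optimal cost is $\Theta(1/(\beta s))$. The number of reads is inversely proportional to the permitted bias, and the saving over RS reaches $\Theta(\sqrt K)$.
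- **Effective sparsity does not determine the cost.** The number of tests made by RS or ERS depends on the input only through $s_v$. Yet the first two rows can differ by a factor of order $\sqrt K$ at the same $s$.

## Conclusion

Li and Li (2021) showed that rejection sampling can trade bias for speed. We have found the limits of this trade for inner-product estimators with coordinate access. For large $K$, in high dimension and with $s\le1/2$, bias $\beta$ saves at most a factor $O(\max\{1,K\beta\})$ over RS on any input. Clipping attains this saving on dense data with sufficiently loose bounds, and is optimal for every i.i.d. model in the sense of Corollary 1.

Our bounds concern expected reads, and their constants are large. They do not rule out the practical gains of tabulation, and we have not evaluated CRS experimentally.
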